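# Robustness of AI-Image Detectors under Query Access: Dimension-Free Limits and a Universal Attack

Claude

*Autonomous unpublished manuscript*

## Abstract

Saberi et al. proved that diffusion purification removes a watermark once the noise added to each coordinate exceeds the Wasserstein distance $W$ between watermarked and non-watermarked images. In dimension $d$ this can cost distortion $W\sqrt d$, whereas an attacker with the key and unlimited time needs only about $W$. One might hope to fill this gap with a well-designed, perhaps cryptographic, detector.

We show that the gap closes when the attacker can query the detector. For Gaussian non-watermarked data, such as the seeds of a diffusion model, we give one polynomial-time attack that works against every watermark and every memoryless detector with a small false-positive rate. It uses a single watermarked sample and yes/no answers, and its distortion is essentially $2W$ in every dimension. The factor $2$ cannot be replaced by anything below $1$.

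We extend the attack to pixel space for every distribution with an accurate and stable diffusion model, including all log-concave distributions, at the price of a logarithmic factor. We also show that queries are necessary: without them the factor $\sqrt d$ is unavoidable in general, even given exponentially many samples on which to train a substitute model. Finally, we derive a corresponding bound on the AUROC of classifier-based detectors.

## 1 Introduction

A watermark is useful when removing it damages an image much more than inserting it did. Let $\mathcal R$ and $\mathcal F$ be the distributions of non-watermarked and watermarked images in $\mathbb R^d$. Their Wasserstein distance $W$ measures the cost of insertion. We ask how much larger the cost of removal can be.

Saberi et al. (2024) gave two partial answers. For small $W$, they proved that adding Gaussian noise and denoising forces the evasion and spoofing errors of any detector to sum to nearly one. The noise must have size $W$ in each of the $d$ coordinates, so the bound is vacuous for what they call high perturbation budget watermarks. They broke those watermarks experimentally with adversarial perturbations, but without a guarantee. They concluded that a robust watermark might still exist, provided it has a substantial perturbation and resists such attacks.

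Optimal transport shows that an evading image usually *exists* within distance about $W$. Any robustness beyond $W$ must therefore come from the difficulty of *finding* that image. Such difficulty is plausible. The detector may have a long secret key and a pseudorandom decision boundary, and it may be constant on all but an exponentially small fraction of a large ball around each watermarked image.

We prove that, for Gaussian $\mathcal R$, these measures gain at most a factor of two against an attacker who can query the detector. Given a distortion budget $\Delta$, our attack $A$ satisfies

$$e_0(A(\mathcal F),D)+e_1(\mathcal R,D)\ \ge\ 1-\frac{4\,\mathsf W_2(\mathcal R,\mathcal F)^2}{\Delta^2}-\varepsilon$$

for every $\mathcal F$ and every detector $D$. Here $e_0$ and $e_1$ are the evasion and spoofing errors. The budget $\Delta$ bounds the norm of the whole perturbation, and the dimension affects only the running time. The attack knows nothing about the watermarking method.

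**Summary of Contributions.**

1. For Gaussian $\mathcal R$, we give a universal black-box attack that matches the optimal transport bound up to a factor of two in distortion (Theorems 1 and 2). It applies to both low and high perturbation budgets.
2. We transfer the attack to pixel space through a diffusion model. For stable models the distortion is $O(W\log d)$ (Theorem 3).
3. We show that the best possible constant is at least $1$, that $\Omega(d)$ queries are needed, and that attacks without queries must in general lose a factor $\sqrt d$ (Theorem 4).
4. We bound the AUROC of every score-based detector under the same attack (Corollary 1).

## 2 Prior Work

**Provable Watermark Removal.** Saberi et al. (2024) and Zhao et al. (2024) certify removal by noising and denoising, without detector access. Zhang et al. (2024) remove watermarks by a random walk, assuming a quality oracle and a mixing perturbation oracle. Their output need not be close to the input.

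On the positive side, Alrabiah et al. (2025) and Lee and Chang (2026) construct codes and latent watermarks that withstand detector queries. Their detectors recover the issued codeword and test the distance to it. These schemes replace the entire sample by a codeword, so the robustness radius does not exceed the order of the perturbation. Our results show that this feature is unavoidable for Gaussian latents.

**Attacks with Detector Access.** Sensitivity attacks go back to Cox and Linnartz (1997). Later versions search locally along the decision boundary (Comesaña et al., 2006; Chen et al., 2020; Jiang et al., 2023). They have no global distortion guarantee for arbitrary boundaries. Proposed defenses include randomized detectors (Venkatesan and Jakubowski, 2005), which Theorem 1 covers, and detectors that monitor the query history (Barni et al., 2014), which it does not. Provable adaptive attacks are known for linear sketches (Hardt and Woodruff, 2013; Cohen and Stemmer, 2026). We assume no such structure.

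**Optimal Transport and Computational Robustness.** Bhagoji et al. (2019) and Pydi and Jog (2020) characterize the best robustness against unbounded attackers by a transport cost. Garg et al. (2020) use signatures to build data distributions on which efficient attackers do far worse.

The closest algorithmic results concern computational concentration of measure (Etesami et al., 2020), extended to Gaussian space by Beigi et al. (2025). They move a typical sample of $\mathcal R$ into a given set. A watermarked image is atypical: it lies in a set of tiny $\mathcal R$-measure, where those guarantees do not apply. Our input distribution is unknown and may be singular with respect to $\mathcal R$.

**Tools.** We use the bridge process of Föllmer (1985) and the martingale property of its drift (see Lehec, 2013), a Gaussian version of the one-point gradient estimator of Flaxman et al. (2005), and the evolution variational inequality for entropy (Ambrosio et al., 2008). Representing an image by the noise of a diffusion sampler is due to Wu and De la Torre (2023).

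## 3 Robustness of Image Watermarking under Detector Queries

We first treat Gaussian data, then pixel space, and then lower bounds. Proofs are in the appendices.

### 3.1 Fundamental Constraints for Gaussian Data

**Definition 1 (Detector and Errors).** A detector $D$ answers each $y\in\mathbb R^d$ with $1$ (watermarked) or $0$. It may use fresh randomness on each query, but it keeps no state. We require only that $y\mapsto\mathbb P[D(y)=1]$ be measurable. Following Saberi et al., its evasion and spoofing errors are

$$e_0(\mathcal F,D)=\mathbb P_{x\sim\mathcal F}[D(x)=0],\qquad e_1(\mathcal R,D)=\mathbb P_{z\sim\mathcal R}[D(z)=1].$$

For a keyed scheme, $\mathcal F$ and $D$ refer to one fixed key, which the attacker does not know. We write $A(\mathcal F)$ for the law of $A(x)$ when $x\sim\mathcal F$. Norms are Euclidean, and algorithms use real arithmetic and Gaussian samples. Taking infima over couplings of $z\sim\mathcal R$ and $x\sim\mathcal F$, put

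$$\mathsf W_p(\mathcal R,\mathcal F)=\inf\big(\mathbb E\|x-z\|^p\big)^{1/p},\qquad \omega_r(\mathcal R,\mathcal F)=\inf\,\mathbb P[\|x-z\|>r].$$

Both infima are attained. Markov's inequality gives $\omega_r\le\mathsf W_1/r$, and $\omega_r=0$ if watermarking moves every image by at most $r$.

Let $\mathcal R=\mathcal N(\mu,\Sigma)$, where $\Sigma$ has least eigenvalue $\lambda>0$. Given a budget $\Delta>0$ and an accuracy $\varepsilon\in(0,1)$, set

$$M=\max\Big\{\frac{32d}{\varepsilon},\ \frac1{\varepsilon^2},\ \frac{32\Delta^2}{\varepsilon\lambda}\Big\},\qquad \eta=\frac{\varepsilon}{700\,dM^2\ln M}.$$

Translate, rotate and rescale so that $\mu=0$, $\Sigma=\operatorname{diag}(\lambda_i)$ and $\Delta=1$. Define

$$\tau_i(t)=\lambda_i(1-e^{-t/\lambda_i}),\qquad C(t)=\operatorname{diag}(\tau_i(t)),$$

$$t_k=M(1-\eta)^k,\qquad C_k=C(t_k),\qquad H_k=I-C_{k+1}C_k^{-1}.$$

Let $N$ be the first index with $t_N\le1/M$.

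**Algorithm 1 (the attack $A$).** The input is $x$. All $Z_k$ and $\xi_k$ are independent standard Gaussian vectors.

1. Set $c_0=0$ and draw $a_0\sim\mathcal N\big((I-C_0\Sigma^{-1})x,\ C_0(I-C_0\Sigma^{-1})\big)$.
2. For $k=0,\dots,N-1$, make one query and update:

$$\begin{aligned}
\hat g_k&=\tfrac12\,D\big(a_k+c_k+C_k^{1/2}Z_k\big)\,C_k^{-1/2}Z_k,\\
c_{k+1}&=c_k-H_k(\hat g_k+c_k),\\
a_{k+1}&=a_k+H_k(x-a_k)+(H_kC_{k+1})^{1/2}\xi_k .
\end{aligned}$$

3. Let $y=a_N+c_N+C_N^{1/2}Z_N$. Return $y$ if $\|y-x\|\le1$, and return $x$ otherwise.

The sequence $a_k$ is a noisy copy of $x$ whose noise is slowly withdrawn. The correction $c_k$ moves away from each probe that the detector flags, and it also decays toward zero.

**Theorem 1.** *Let $\mathcal R=\mathcal N(\mu,\Sigma)$. Algorithm 1 makes $O(dM^2\ln^2M/\varepsilon)$ queries and always satisfies $\|A(x)-x\|\le\Delta$. For every detector $D$, every $\mathcal F$ with $2\mathsf W_2(\mathcal R,\mathcal F)\le\Delta$, and $x\sim\mathcal F$,*

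$$\mathbb P[D(A(x))=1]+\frac{\mathbb E\|A(x)-x\|^2}{\Delta^2}\ \le\ e_1(\mathcal R,D)+\frac{4\,\mathsf W_2(\mathcal R,\mathcal F)^2}{\Delta^2}+\varepsilon .\tag{1}$$

Dropping the second term on the left gives the bound in the introduction, which is trivial when $2\mathsf W_2>\Delta$. Dropping the first term bounds the mean squared distortion by $4\mathsf W_2^2+(e_1+\varepsilon)\Delta^2$. For fixed $\varepsilon$ and $\Delta^2=O(d\lambda)$, the attack makes $O(d^3\log^2d)$ queries.

The proof rests on the following idea. If $x$ came from $\mathcal R$, the sequence $a_k$ would be a Gaussian random walk. A watermark gives it a drift. The attacker cannot compute this drift, but its total energy over all noise levels is at most about $2\mathsf W_2^2$. We exhibit a potential, combining detection probability and distortion, whose expected increase in each step is at most the energy spent in that step, up to a small discretization error. The decay of $c_k$ makes this possible: it lets the unknown drift be absorbed by completing a square.

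Next we compare with an attacker who has the key and unlimited time. Such an attacker can move $x$ to its partner $z$ in an optimal coupling, and so fails at radius $r$ with probability at most $\omega_r+e_1$. Repeating Algorithm 1 gives a bound of the same form at any radius above $2r$.

**Theorem 2.** *Let $\mathcal R=\mathcal N(\mu,\Sigma)$, let $\Delta>2r>0$, and put $q=1-4r^2/\Delta^2$. There is an attack $A'$ with distortion at most $\Delta$, running in time $\operatorname{poly}(d,\Delta^2/\lambda,1/q,1/\varepsilon)$, such that for every $\mathcal F$ and every deterministic $D$,*

$$e_0(A'(\mathcal F),D)+\frac{e_1(\mathcal R,D)}{q}\ \ge\ 1-\omega_r(\mathcal R,\mathcal F)-\varepsilon .$$

Thus a watermark that moves each sample by at most $r$, and has negligible spoofing error, can be removed with probability $0.99$ at distortion $2.01r$. We note two applications.

*Post-hoc watermarks.* Suppose a scheme moves every image by at most $r$, and flags each fixed image with negligible probability over the key. Then it cannot guarantee robustness at radius $2.01r$ for all images against efficient attackers with detector access. To see this, take $\mathcal R$ to be Gaussian noise around any image and average Theorem 2 over the key.

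*In-generation watermarks.* A generator $G$ with a Gaussian seed fits the theorems exactly, with detector $D\circ G$, when the attacker can run and invert $G$ and distances are measured between seeds. Overwriting $k$ orthonormal coordinates of the seed by values of unit size, in the manner of Tree-Ring (Wen et al., 2023), gives $\mathsf W_2=O(\sqrt k)$. No choice of memoryless detector with small spoofing error makes such a watermark robust beyond $O(\sqrt k)$.

### 3.2 From Gaussian Data to Pixel Space

Theorem 1 cannot hold for arbitrary $\mathcal R$. If real images carry a signature in their lowest bits and $D$ flags all unsigned images, then evasion is forgery (compare Garg et al., 2020). We therefore assume a diffusion model for $\mathcal R$. As Saberi et al. do, we measure the spoofing error on purified real images.

**Definition 2 (Stable and Accurate Diffusion Model).** Fix $T>0$, $h\in(0,1/2]$ and noise variances $s_j=T(1-h)^j$ for $0\le j\le n$. A diffusion model consists of denoisers $m_j:\mathbb R^d\to\mathbb R^d$ and the sampler

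$$b_{j+1}=(1-h)b_j+h\,m_j(b_j)+w_j,\qquad w_j\sim\mathcal N(0,hs_{j+1}I),\qquad 0\le j<n.\tag{2}$$

Start the sampler from $b_0\sim\mathcal R*\mathcal N(0,TI)$, with independent noises, and let $\mathcal R^T$ be the law of $b_n$.

- The model is *$(K,L)$-stable* if each $m_j$ is $L$-Lipschitz and, for fixed noises, $b_n$ is a $K$-Lipschitz function of each $b_j$.
- It is *$\kappa$-accurate* if $(b_j)_{j\le n}$ is within total variation $\kappa$ of $(z+B_{s_j})_{j\le n}$, where $z\sim\mathcal R$ and $B$ is an independent Brownian motion.

**Theorem 3.** *Fix $r>0$ and $\varepsilon\in(0,1/2]$. Put $T=r^2/\varepsilon^2$ and $\Lambda=1+\ln(d/\varepsilon^3)$, and let $n$ be the first index with $s_n\le\varepsilon r^2/d$. Given a $(K,L)$-stable, $\kappa$-accurate model for $\mathcal R$, there is an attack $A''$ with distortion at most*

$$\big(3K(1+L)\Lambda+1\big)\,r$$

*that makes $\operatorname{poly}(d,L,1/h,1/\varepsilon)$ calls to the detector and the denoisers. For every $\mathcal F$ and every deterministic $D$, it satisfies*

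$$e_0(A''(\mathcal F),D)+2e_1(\mathcal R^T,D)\ \ge\ 1-\omega_r(\mathcal R,\mathcal F)-\kappa-3\varepsilon .$$

*If $\mathcal R$ is log-concave, its exact denoisers with $h=\varepsilon^2/(d\Lambda)$ satisfy the hypotheses with $K=L=1$ and $\kappa=\varepsilon$.*

Taking $r=\mathsf W_1/\varepsilon$ gives distortion $O(\mathsf W_1\log d)$ for fixed $K$, $L$ and $\varepsilon$. Stability is required only below the noise level $T$ that purification itself would use.

### 3.3 Lower Bounds on Distortion and Queries

**Theorem 4.** *Let $\mathcal R=\mathcal N(0,I_d)$.*

*(a) For all $s\in(0,1]$ and $\theta\in(0,1)$, there are $\mathcal F$ and $D$ with $\mathsf W_2=\Theta(s\sqrt d)$ and $e_1\le e^{-\Omega(\theta^2d)}$ such that no perturbation of norm at most $(1-\theta)\mathsf W_2$ evades $D$.*

*(b) For all $\alpha\in(0,1)$ and $0<r\le d^{-2}$, there is a keyed scheme that moves each image by at most $r$, has average spoofing error $\alpha$, and has the following property. Give an unbounded attacker a target $x$, $n$ further independent pairs of original and watermarked images, and $Q$ detector queries. Its probability of evading at distortion $\Delta\le r\sqrt d$, averaged over the key, is at most*

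$$2^{Q+1}\exp\Big(-\frac{\alpha^2r^2d}{2\Delta^2}\Big)+n2^{-d}+\frac3{\sqrt d}.$$

By (a), the best constant in place of our factor $2$ lies in $[1,2]$. By (b), for fixed $\alpha$, distortion $O(r)$ requires $\Omega(d)$ queries. Part (b) also shows that no attack without queries, including purification and model substitution, can guarantee distortion $o(r\sqrt d)$ against all schemes.

## 4 Robustness of Classifier-Based Detectors

Theorem 1 does not require $\mathcal F$ to come from a watermark. It may be the output distribution of any generator. Consider a detector that reports a measurable real score $S$. Its AUROC on $\mathcal R$ and $\mathcal G$ is $\mathbb P[S(y)>S(z)]+\frac12\mathbb P[S(y)=S(z)]$, for independent $z\sim\mathcal R$ and $y\sim\mathcal G$.

**Corollary 1.** *For Gaussian $\mathcal R$, there is an attack $A$ with distortion at most $\Delta$ and $O(dM^2\ln^2M/\varepsilon)$ score queries such that, for every $S$ and $\mathcal F$,*

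$$\mathsf{AUROC}\big(S;\mathcal R,A(\mathcal F)\big)\le\frac12+\frac{4\,\mathsf W_2(\mathcal R,\mathcal F)^2}{\Delta^2}+\varepsilon .$$

*Proof.* Let $D(y)$ draw a fresh $z\sim\mathcal R$ and report whether $S(y)>S(z)$, breaking ties with a fair coin. Then $e_1(\mathcal R,D)=1/2$, and $\mathbb P[D(A(x))=1]$ is the AUROC. If $2\mathsf W_2\le\Delta$, apply (1). Otherwise the claim is trivial. ∎

The AUROC bound of Saberi et al. assumes that the detector is stable under noise. Corollary 1 concerns attacked images and holds for every score function.

## 5 Conclusion

For Gaussian data and a memoryless detector open to queries, removing a watermark costs at most about twice as much as inserting it. With a stable diffusion model, the ratio in pixel space is at most logarithmic in the dimension. In these settings, a designer who wants a large Euclidean robustness radius must use a comparably large perturbation, limit the number of queries, or keep state.

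Our query bounds are polynomial but far from practical, and we have not measured the stability constants of trained models. We leave open the optimal constant in $[1,2]$, the optimal number of queries, and whether the logarithm in Theorem 3 is needed.

## 6 Ethics Statement

This work is theoretical, and no deployed system was attacked. Its purpose is to clarify which guarantees a provider can offer when it makes a detector available.

## References

- O. Alrabiah, P. Ananth, M. Christ, Y. Dodis, S. Gunn. Ideal pseudorandom codes. STOC, 2025.
- L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, 2008.
- M. Barni, P. Comesaña-Alfaro, F. Pérez-González, B. Tondi. Are you threatening me? Towards smart detectors in watermarking. Proc. SPIE 9028, 2014.
- S. Beigi, O. Etesami, M. Mahmoody, A. Najafi. New algorithmic directions in optimal transport and applications for product spaces. arXiv:2509.21502, 2025.
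- A. N. Bhagoji, D. Cullina, P. Mittal. Lower bounds on adversarial robustness from optimal transport. NeurIPS, 2019.
- H. J. Brascamp, E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. J. Funct. Anal., 1976.
- B. Chen, G. Wornell. Quantization index modulation. IEEE Trans. Inf. Theory, 2001.
- J. Chen, M. Jordan, M. Wainwright. HopSkipJumpAttack. IEEE S&P, 2020.
- E. Cohen, U. Stemmer. No escape from the quadratic barrier: adaptive attacks on linear $\ell_2$ sketches. arXiv:2610.25008, 2026.
- P. Comesaña, L. Pérez-Freire, F. Pérez-González. The blind Newton sensitivity attack. Proc. SPIE 6072, 2006.
- I. Cox, J.-P. Linnartz. Public watermarks and resistance to tampering. ICIP, 1997.
- O. Etesami, S. Mahloujifar, M. Mahmoody. Computational concentration of measure: optimal bounds, reductions, and more. SODA, 2020.
- A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting. SODA, 2005.
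- H. Föllmer. An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*, 1985.
- S. Garg, S. Jha, S. Mahloujifar, M. Mahmoody. Adversarially robust learning could leverage computational hardness. ALT, 2020.
- D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inf. Theory, 2005.
- M. Hardt, D. Woodruff. How robust are linear sketches to adaptive inputs? STOC, 2013.
- Z. Jiang, J. Zhang, N. Z. Gong. Evading watermark based detection of AI-generated content. CCS, 2023.
- D. Z. Lee, E.-C. Chang. Towards computational robustness of latent diffusion watermarking against removal attacks with adaptive detector access. arXiv:2612.01318, 2026.
- J. Lehec. Representation formula for the entropy and functional inequalities. Ann. Inst. H. Poincaré Probab. Statist., 2013.
- M. S. Pydi, V. Jog. Adversarial risk via optimal transport and optimal couplings. ICML, 2020.
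- G. Reeves, H. Pfister. Information-theoretic proofs for diffusion sampling. 2025.
- M. Saberi, V. S. Sadasivan, K. Rezaei, A. Kumar, A. Chegini, W. Wang, S. Feizi. Robustness of AI-image detectors: fundamental limits and practical attacks. ICLR, 2024. arXiv:2310.00076.
- R. Venkatesan, M. Jakubowski. Randomized detection for spread-spectrum watermarking. ICASSP, 2005.
- Y. Wen, J. Kirchenbauer, J. Geiping, T. Goldstein. Tree-Ring watermarks. NeurIPS, 2023.
- C. H. Wu, F. De la Torre. A latent space of stochastic diffusion models for zero-shot image editing and guidance. ICCV, 2023.
- H. Zhang, B. Edelman, D. Francati, D. Venturi, G. Ateniese, B. Barak. Watermarks in the sand. ICML, 2024.
- X. Zhao et al. Invisible image watermarks are provably removable using generative AI. NeurIPS, 2024.

## A Proof of Theorem 1

We use the normalization of Algorithm 1 and write $W=\mathsf W_2(\mathcal R,\mathcal F)\le1/2$. Put $f(y)=\frac12\mathbb P[D(y)=1]\in[0,\frac12]$.

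**Statement.** *The point $y$ in step 3 satisfies*

$$\mathbb E\big[f(y)+\tfrac12\|y-x\|^2\big]\le\mathbb E_{\mathcal R}f+2W^2+\varepsilon/2.$$

This implies (1). Indeed, when $\|y-x\|>1$, replacing $y$ by $x$ lowers the bracket from more than $1/2$ to at most $1/2$. The query bound follows from $N\le2\ln M/\eta+1\le3\ln M/\eta$.

*Proof.* **The schedule.** Each $\tau_i$ is increasing and concave, with $\tau_i(0)=0$ and $\tau_i(t)\le\min(t,\lambda_i)$. Also $\tau_i(t)\ge t/2$ for $t\le\lambda_i$, and $1/(2M)\le t_N\le1/M\le\lambda$. Hence

$$0\preceq H_k\preceq\eta I,\qquad \frac1{4M}I\preceq C_k\preceq t_kI\preceq MI.\tag{3}$$

**The bridge.** Consider the centered Gaussian process that has independent increments as $t$ decreases from $\infty$ to $0$, with covariance $\Sigma-C(t)$ at time $t$. Its value at $t=0$ has law $\mathcal R$. Draw $x\sim\mathcal F$, and let $a(t)$ be this process conditioned to end at $x$. Gaussian conditioning gives the following facts.

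- **(B1)** Given $x$, we have $a(t)\sim\mathcal N\big((I-C(t)\Sigma^{-1})x,\ C(t)(I-C(t)\Sigma^{-1})\big)$.
- **(B2)** Let $s<t$ and $H=I-C(s)C(t)^{-1}$. Given $x$ and $(a(u))_{u\ge t}$, we have $a(s)\sim\mathcal N\big(a(t)+H(x-a(t)),\ HC(s)\big)$.
- **(B3)** Given $a(t)$, the path $(a(u))_{u>t}$ is independent of $x$.

Fact (B3) holds for any law of $x$, because the conditional law of that path given $(a(t),x)$ does not involve $x$. By (B1) and (B2) we may take $a_k=a(t_k)$. Define

$$v(t)=x-a(t),\qquad U(t)=\mathbb E[v(t)\mid a(t)],\qquad v_k=v(t_k),\qquad U_k=U(t_k).$$

Let $\mathcal F_t$ be the Ornstein–Uhlenbeck evolution of $\mathcal F$, that is, the law of $e^{-t\Sigma^{-1}/2}x+C(t)^{1/2}Z$ for an independent standard Gaussian $Z$.

**Lemma 1 (Energy of the drift).** *We have $\mathsf{KL}(\mathcal F_t\|\mathcal R)\le W^2/t$ for all $t>0$, and*

$$\sum_{k<N}\mathbb E\langle U_k,H_kU_k\rangle\le\frac{2W^2}{1-\eta}.$$

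The proof is in Appendix B.

**The potential.** For a covariance matrix $C$, let $f_C(b)=\mathbb Ef(b+C^{1/2}Z)$. Define

$$\Psi_k=f_{C_k}(a_k+c_k)+\tfrac12\|c_k\|^2-\langle c_k,v_k\rangle .$$

**Lemma 2 (One step).** *For $k<N$,*

$$\mathbb E\Psi_{k+1}-\mathbb E\Psi_k\le\mathbb E\langle U_k,H_kU_k\rangle+55\,dM^2\eta^2.$$

The proof is in Appendix C.

**A moment bound.** An optimal coupling of $x$ with $z\sim\mathcal R$ gives $\mathbb Ex_i^2\le2\lambda_i+2\mathbb E(x_i-z_i)^2$. By (B1), $\mathbb Ev_i(t)^2\le(\tau_i(t)/\lambda_i)^2\,\mathbb Ex_i^2+\tau_i(t)$. Summing over $i$,

$$\mathbb E\|v_k\|^2\le3dt_k+2W^2\min(1,t_k/\lambda)^2 .\tag{4}$$

**The start.** By (B1), $a_0+C_0^{1/2}Z$ has law $\mathcal F_{2M}$. Lemma 1 and Pinsker's inequality give $\mathsf{TV}(\mathcal F_{2M},\mathcal R)\le1/(4\sqrt M)\le\varepsilon/4$. Since $c_0=0$,

$$\mathbb E\Psi_0\le\mathbb E_{\mathcal R}f+\varepsilon/8 .$$

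**The middle.** Sum Lemma 2 over $k$ and apply Lemma 1. Using $W\le1/2$ and the choice of $\eta$,

$$\mathbb E\Psi_N-\mathbb E\Psi_0\le2W^2+\eta+165\,dM^2\eta\ln M\le2W^2+\varepsilon/4 .$$

**The end.** We have $y-x=c_N-v_N+C_N^{1/2}Z_N$, with $Z_N$ independent of everything else. By (3) and (4),

$$\begin{aligned}
\mathbb E\big[f(y)+\tfrac12\|y-x\|^2\big]&=\mathbb E\Psi_N+\tfrac12\mathbb E\|v_N\|^2+\tfrac12\operatorname{tr}C_N\\
&\le\mathbb E\Psi_N+\frac{2d}M+\frac1{4M^2\lambda^2}\ \le\ \mathbb E\Psi_N+\frac\varepsilon8 .
\end{aligned}$$

Adding the last three estimates proves the statement. ∎

## B Proof of Lemma 1

Write $E(t)=\mathsf{KL}(\mathcal F_t\|\mathcal R)$ and $J(t)=\mathbb E_{\mathcal F_t}\|\nabla\log(d\mathcal F_t/d\mathcal R)\|^2$. We use two standard facts about the Ornstein–Uhlenbeck flow, valid for every $\mathcal F$ with finite second moment:

$$E'(t)=-\tfrac12J(t)\quad(t>0),\qquad\qquad \mathsf W_2(\mathcal F_t,\mathcal R)^2+\int_0^tE(s)\,ds\le W^2 .$$

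The first is de Bruijn's identity. The second is the evolution variational inequality for relative entropy with respect to a log-concave measure, tested against that measure (Ambrosio et al., 2008, Chapter 11). Our flow runs at half the speed used there.

So $E$ is nonincreasing and has integral at most $W^2$. This gives $E(t)\le W^2/t$. In particular $E(t)\to0$, and Tonelli's theorem gives

$$\int_0^\infty tJ(t)\,dt=2\int_0^\infty E(t)\,dt\le2W^2.\tag{5}$$

By (B1), $X=e^{t\Sigma^{-1}/2}a(t)$ has conditional law $\mathcal N(e^{-t\Sigma^{-1}/2}x,C(t))$ given $x$. Hence $X\sim\mathcal F_t$. Differentiating its density yields

$$\partial_i\log\frac{d\mathcal F_t}{d\mathcal R}(X)=\frac{e^{-t/(2\lambda_i)}\,\mathbb E[x_i\mid X]-X_i}{\tau_i(t)}+\frac{X_i}{\lambda_i}=e^{-t/(2\lambda_i)}\,\frac{U_i(t)}{\tau_i(t)} .$$

Put $j_i(t)=\mathbb E[U_i(t)^2]/\tau_i(t)^2$. Since $\tau_i'(t)=e^{-t/\lambda_i}$, we obtain $J(t)=\sum_i\tau_i'(t)j_i(t)$.

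Let $s<t$. By (B3), $U(s)=\mathbb E[v(s)\mid a(s),a(t)]$. By (B2), it follows that

$$\mathbb E\big[C(s)^{-1}U(s)\mid a(t)\big]=C(t)^{-1}U(t).$$

Jensen's inequality now shows that each $j_i$ is nonincreasing. Therefore

$$\begin{aligned}
\mathbb E\langle U_k,H_kU_k\rangle&=\sum_i\tau_i(t_k)\big(\tau_i(t_k)-\tau_i(t_{k+1})\big)\,j_i(t_k)\\
&\le t_k\int_{t_{k+1}}^{t_k}J(t)\,dt\ \le\ \frac1{1-\eta}\int_{t_{k+1}}^{t_k}tJ(t)\,dt .
\end{aligned}$$

Sum over $k$ and apply (5). ∎

## C Proof of Lemma 2

Drop the index $k$, and write

$$b=a+c,\qquad g=\nabla f_C(b),\qquad p=g+c,\qquad \delta=c_{k+1}-c=-H(\hat g+c).$$

Let $\mathcal G$ be generated by $a_0,\dots,a_k$, by $Z_0,\dots,Z_{k-1}$, and by the detector's coins in the earlier queries. Then $p$ is $\mathcal G$-measurable. The $Z_j$ and the coins are independent of $x$ and the bridge, so (B3) gives $\mathbb E[v\mid\mathcal G]=U$.

**Smoothness.** Differentiating the Gaussian density gives

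$$\nabla f_C(b)=C^{-1/2}\,\mathbb E\big[f(b+C^{1/2}Z)Z\big],$$

$$\nabla^2f_C(b)=C^{-1/2}\,\mathbb E\big[f(b+C^{1/2}Z)(ZZ^\top-I)\big]\,C^{-1/2}.$$

The first formula shows that $\mathbb E[\hat g\mid\mathcal G,x]=g$, and so $\mathbb E[\delta\mid\mathcal G,x]=-Hp$. The second, together with (3), $0\le f\le\frac12$ and $\mathbb E|Z_1^2-1|\le2$, shows that $\|\nabla^2f_C\|_{\rm op}\le4M$ everywhere.

**Averaging over $\xi_k$.** Since $C_{k+1}+HC_{k+1}=(I-H^2)C$,

$$\mathbb E_{\xi_k}\Psi_{k+1}=f_{(I-H^2)C}(b+\delta+Hv)+\tfrac12\|c+\delta\|^2-\langle c+\delta,\ v-Hv\rangle .$$

For $0\le u<1$, the density of $\mathcal N(0,1)$ is at least $\sqrt{1-u}$ times that of $\mathcal N(0,1-u)$. The total variation between them is therefore at most $u$. Applying this in each coordinate gives $|f_{(I-H^2)C}-f_C|\le d\eta^2/2$.

Now expand $f_C$ at $b$ by Taylor's theorem, and use $\frac12\|\delta\|^2+\langle\delta,Hv\rangle\le\frac12\|\delta+Hv\|^2$. This gives

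$$\mathbb E_{\xi_k}\Psi_{k+1}-\Psi_k\le\langle p,Hv\rangle+\langle p-v,\delta\rangle+3M\|\delta+Hv\|^2+\tfrac12d\eta^2 .\tag{6}$$

**First-order terms.** Condition first on $(\mathcal G,x)$ and then on $\mathcal G$. The first two terms on the right of (6) have expectation

$$\mathbb E\big[2\langle p,HU\rangle-\langle p,Hp\rangle\big]=\mathbb E\big[\langle U,HU\rangle-\langle p-U,H(p-U)\rangle\big]\le\mathbb E\langle U,HU\rangle .$$

**Second-order terms.** We have $\delta+Hv=H(v-\hat g-c)$. By (3), every coordinate of every $\hat g_j$ has second moment at most $M$. Each coordinate of $c$ is a convex combination, with deterministic weights, of $0$ and the corresponding coordinates of $-\hat g_0,\dots,-\hat g_{k-1}$. So $\mathbb E\|\hat g\|^2\le dM$ and $\mathbb E\|c\|^2\le dM$. By (4), $\mathbb E\|v\|^2\le4dM$.

Hence $\mathbb E\|\delta+Hv\|^2\le18\,dM\eta^2$, and the last two terms of (6) have expectation at most $55\,dM^2\eta^2$. ∎

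## D Proof of Theorem 2

Run Algorithm 1 independently $n=\lceil2/(q\varepsilon)\rceil$ times, with budget $\Delta$ and accuracy $q\varepsilon/2$. Return the first output on which $D$ answers $0$, or return $x$ if there is none.

**Statement.** *All $n$ runs fail with probability at most $\omega_r+e_1(\mathcal R,D)/q+\varepsilon$.*

*Proof.* Let $s(x)$ be the success probability of one run on input $x$, and put $u(x)=(1-s(x))^n$. Take a coupling $(z,x)$ attaining $\omega_r$, and set

$$\chi=u(x)\,\mathbf 1[\|x-z\|\le r],\qquad m=\mathbb E\chi .$$

The probability that all runs fail is $\mathbb Eu(x)\le\omega_r+m$.

Given $(z,x)$, let $x'=x$ with probability $\chi$, and let $x'=z$ otherwise. The law $\mathcal F'$ of $x'$ satisfies $\mathsf W_2(\mathcal R,\mathcal F')^2\le mr^2\le\Delta^2/4$. Algorithm 1 does not depend on the input distribution, so Theorem 1 applies to $\mathcal F'$. Since $s(1-s)^n\le1/n$ on $[0,1]$,

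$$m-\frac1n\ \le\ \mathbb E[\chi\,(1-s(x))]\ \le\ \mathbb P[D(A(x'))=1]\ \le\ e_1+(1-q)m+\frac{q\varepsilon}2 .$$

Rearranging gives $m\le e_1/q+\varepsilon$. ∎

## E Proof of Theorem 3

Let $\Gamma$ be the Gaussian law of $(w_0,\dots,w_{n-1})\in\mathbb R^{dn}$ in (2), and write $G(b_0,w)=b_n$. Changing one noise vector at a time gives

$$\|G(b_0,w)-G(b_0,w')\|\le K\sum_j\|w_j-w'_j\|\le K\sqrt n\,\|w-w'\| .\tag{7}$$

The choice of $n$ gives $nh\le\Lambda-\frac12$ and $s_n\ge\varepsilon r^2/(2d)$. Put $r'=\sqrt n\,h(1+L)r$.

**The attack.** Draw a Brownian motion $B$, and set

$$x_j=x+B_{s_j},\qquad w^x_j=x_{j+1}-(1-h)x_j-h\,m_j(x_j).$$

Then $G(x_0,w^x)=x_n$. Run the attack of Theorem 2 on $w^x$, with reference law $\Gamma$, detector $D(G(x_0,\cdot))$, radius $r'$ and budget $3r'$. Here $q=5/9$. Call the result $w^*$. Return $G(x_0,w^*)$ if it is within the claimed distance of $x$, and return $x$ otherwise.

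The least variance of $\Gamma$ is $hs_n$, so the number of calls is polynomial, as claimed. By (7),

$$\|G(x_0,w^*)-x_n\|\le3K(1+L)\Lambda r .$$

Markov's inequality gives $\mathbb P[\|x_n-x\|>r]\le ds_n/r^2\le\varepsilon$. So the result is discarded with probability at most $\varepsilon$, and it suffices to prove the following.

**Statement.** $\ \mathbb P[D(G(x_0,w^*))=1]\le\omega_r+\kappa+\frac95e_1(\mathcal R^T,D)+2\varepsilon.$

*Proof.* Take a coupling $(z,x)$ attaining $\omega_r$. Given this pair, maximally couple $x_0\sim\mathcal N(x,TI)$ and $z_0\sim\mathcal N(z,TI)$. If $\|x-z\|\le r$, they differ with probability at most $\operatorname{erf}\big(r/(2\sqrt{2T})\big)\le\varepsilon$. This step is the argument of Saberi et al.

Complete both paths with the same independent Brownian bridge $\beta$ on $[0,T]$:

$$x_j=x+\frac{s_j}T(x_0-x)+\beta_{s_j},\qquad z_j=z+\frac{s_j}T(z_0-z)+\beta_{s_j}.$$

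Define $w^z$ from $(z_j)$ in the same way as $w^x$. When $x_0=z_0$, we have $x_j-z_j=(1-s_j/T)(x-z)$. Since $s_{j+1}=(1-h)s_j$, this gives

$$w^x_j-w^z_j=h\big(x-z-m_j(x_j)+m_j(z_j)\big).$$

If also $\|x-z\|\le r$, each of these differences has norm at most $h(1+L)r$, and so $\|w^x-w^z\|\le r'$.

By accuracy, we can extend the probability space by a pair $(b_0,w)$ that equals $(z_0,w^z)$ except with probability $\kappa$, where $b_0\sim\mathcal R*\mathcal N(0,TI)$ and $w\sim\Gamma$ are independent. The event

$$\mathcal E=\{x_0=b_0,\ \|w^x-w\|\le r'\}$$

then has probability at least $1-\omega_r-\varepsilon-\kappa$.

Let $\tilde w=w^x$ on $\mathcal E$, and let $\tilde w=w$ otherwise. Conditionally on $b_0$, the vector $\tilde w$ is always within $r'$ of a vector with law $\Gamma$. Apply Theorem 2 to its conditional law, with detector $D(G(b_0,\cdot))$, and average over $b_0$. Since $G(b_0,w)\sim\mathcal R^T$, the attack on $(b_0,\tilde w)$ fails with probability at most $\frac95e_1(\mathcal R^T,D)+\varepsilon$. On $\mathcal E$ the real attack has the same input and the same detector. This proves the statement. ∎

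**The log-concave case.** Let $z\sim\mathcal R$, $z_j=z+B_{s_j}$ and $m_j(b)=\mathbb E[z\mid z_j=b]$.

*Stability.* We have $\nabla m_j(b)=\operatorname{Cov}(z\mid z_j=b)/s_j$. The conditional law of $z$ is $1/s_j$-strongly log-concave, so its covariance is at most $s_jI$ by the Brascamp–Lieb inequality (1976). Thus each denoiser, and each step of (2), is $1$-Lipschitz. This gives $K=L=1$.

*Accuracy.* We use an information-theoretic argument of the kind given by Reeves and Pfister (2025). Put $\operatorname{mmse}(s)=\mathbb E\|z-\mathbb E[z\mid z+B_s]\|^2$. This function is nondecreasing and at most $ds$. The identity of Guo et al. (2005) says that the mutual information $\mathsf I(z;z+B_s)$ has derivative $\frac12\operatorname{mmse}(s)$ with respect to $1/s$. Hence

$$\mathsf I(z;z_{j+1}\mid z_j)=\mathsf I(z;z_{j+1})-\mathsf I(z;z_j)\ge\frac{h\operatorname{mmse}(s_{j+1})}{2s_{j+1}} .$$

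Given $(z,z_j)$, the law of $z_{j+1}$ is $\mathcal N((1-h)z_j+hz,\ hs_{j+1}I)$. Its expected divergence from the sampler's step is $h\operatorname{mmse}(s_j)/(2s_{j+1})$. Subtracting $\mathsf I(z;z_{j+1}\mid z_j)$ gives the expected divergence of the law of $z_{j+1}$ given $z_j$ alone.

With $\nu_j=\operatorname{mmse}(s_j)/s_j\in[0,d]$, this last divergence is at most

$$\frac h2\Big(\frac{\nu_j}{1-h}-\nu_{j+1}\Big)\le\frac h2(\nu_j-\nu_{j+1})+h^2d .$$

Both paths are Markov and have the same initial law. By the chain rule, the divergence between them is at most $hd(\frac12+nh)\le hd\Lambda=\varepsilon^2$. Pinsker's inequality shows that the model is $\varepsilon$-accurate. ∎

## F Proof of Theorem 4

Both constructions are forms of quantization index modulation (Chen and Wornell, 2001).

**Part (a).** Let $\mathcal F$ be the law of $z\sim\mathcal R$ rounded to the nearest point of $s\mathbb Z^d$. No coupling with a lattice-supported measure can do better than rounding, so

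$$\mathsf W_2^2=\mathbb E\operatorname{dist}(z,s\mathbb Z^d)^2 .$$

The squared distance is a sum of $d$ independent terms in $[0,s^2/4]$. Each term has mean $\Omega(s^2)$, because the points at distance at least $s/4$ from $s\mathbb Z$ fill a constant fraction of $[-1,1]$. Hence $\mathsf W_2=\Theta(s\sqrt d)$.

Let $D(y)=1$ exactly when $\operatorname{dist}(y,s\mathbb Z^d)\le(1-\theta)\mathsf W_2$. The robustness claim is immediate, and Hoeffding's inequality gives $e_1\le e^{-\Omega(\theta^2d)}$. ∎

**Part (b).** The key assigns to each of the $2^d$ orthants a uniform unit vector $w$ and a uniform offset $u\in[0,2r)$, all independently. To watermark $z$, take the pair $(w,u)$ of its orthant, and move $z$ along $w$ to the nearest point $x$ with $\langle x,w\rangle\in u+2r\mathbb Z$.

On input $y$, the detector takes the pair of the orthant of $y$. It answers $1$ exactly when $\langle y,w\rangle$ is within $\alpha r$ of $u+2r\mathbb Z$. Each image moves by at most $r$, and each fixed $y$ is flagged with probability $\alpha$ over the key.

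Let $z$ be the original of the target. We may generate the key by drawing an auxiliary key and then replacing its entry at the orthant of $z$ by a fresh pair $(w,u)$. Except with probability $n2^{-d}$, no other original lies in that orthant. In that case the $n$ pairs equal those produced by the auxiliary key, which are independent of $(z,w,u)$.

Because the offset is uniform, $x=z+\zeta w$, where $\zeta$ is uniform on $[-r,r]$ and independent of $(z,w)$. Given $(w,\zeta)$, the law of $x$ is within total variation $r$ of $\mathcal N(0,I)$. Let $V$ consist of $x$, the $n$ pairs and the attacker's coins. Then the law of $(w,V)$ is within total variation $r+n2^{-d}$ of a law under which $w$ is uniform and independent of $V$.

The value of $V$ determines a list of at most $2^Q$ possible output perturbations, one for each sequence of answers. Discard those of norm greater than $\Delta$. For a fixed $\delta$ with $\|\delta\|\le\Delta$ and a uniform $w$, the spherical cap bound gives

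$$\mathbb P\big[|\langle\delta,w\rangle|>\alpha r\big]\le2\exp\Big(-\frac{\alpha^2r^2d}{2\Delta^2}\Big).$$

Except with probability $d(\Delta+r)$, every coordinate of $z$ exceeds $\Delta+r$ in absolute value. Then every allowed output lies in the orthant of $z$, and evasion requires $|\langle\delta,w\rangle|>\alpha r$ for some $\delta$ on the list. A union bound, together with $r+d(\Delta+r)\le3/\sqrt d$, completes the proof. ∎
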